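# Delayed feedback and non-Markovian firing: the decay rate of memory and an extension to networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spike record shows when a neuron fired, but hides the impulses still travelling towards it. For several classes of Poisson-driven neurons with delayed feedback, this is known to prevent the interspike intervals (ISIs) from forming a Markov chain of any finite order. How far they are from such a chain has been left open.

We study the total variation error $\varepsilon_n$ of the best predictor that uses the last $n$ ISIs. Suppose the neuron is reset at each spike, its feedback line holds one impulse, and its ISI densities satisfy boundedness and positivity conditions. We prove that either the ISIs are independent, or $c\rho^n/\sqrt n\le\varepsilon_n\le C\rho^n$, where $\rho\in(0,1)$ is determined by an explicit integral operator. Under a non-degeneracy condition, which we verify for the standard binding and leaky integrate-and-fire neurons, $\varepsilon_n\asymp\rho^n/\sqrt n$. We also give a necessary and sufficient condition for the Markov property, for resetting neurons whose free ISI density is positive below the delay. Finally, we prove non-Markovian behavior in finite networks of impulse-triggered neurons, on and downstream of excitatory loops whose neurons can be brought close to firing arbitrarily quickly. This last result allows adaptation, and any input whose law is locally equivalent to the Poisson law.

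## 1. Introduction

Impulses need time to travel along axons, so part of the state of a neural network is held in its connections. An experimenter who records firing times does not see this part. Earlier ISIs carry information about it, and can therefore help to predict later ones. Recorded spike trains have indeed been found incompatible with Markov chains of low order [2].

Kravchuk and Vidybida [1] proved this effect for a binding neuron with threshold 2, Poisson input, and one feedback line whose delay is shorter than the neuron's memory. Its ISIs form no Markov chain of finite order. They expected the same for every neuronal model and for larger networks, and later treated inhibitory [3] and refractory [4] binding neurons.

The most general results known to us are those of Vidybida, for excitatory [5] and fast inhibitory [6] feedback. They concern a single deterministic neuron that has Poisson input, fires only on receiving an impulse, and is fully reset by firing. Adaptation and renewal input are left aside in [5]. (For renewal input, the distribution of a single ISI under inhibitory feedback was found in [7].) The problem of estimating how well the ISIs can be approximated by a Markov process is posed in [6, Section 4].

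In this paper we solve the approximation problem for a regular class of resetting neurons (Theorem 2). For the model of [1] we obtain the error of the best order-$n$ predictor up to constant factors. We also replace the model assumptions of [5, 6] by a necessary and sufficient condition (Theorem 1), and treat networks with excitable loops, allowing adaptation and renewal input (Theorem 3).

## 2. The objects under consideration

All functions and kernels are Borel.

### 2.1 Resetting neuron with a feedback line

The line works as in [1]. It has delay $\Delta$ and holds at most one impulse. A spike enters it if it is empty or is being emptied at that moment. Hence, when the ISI $t_k$ begins, the line holds an impulse with a *time to live* $s_k\in(0,\Delta]$, and

$$s_{k+1}=\begin{cases}s_k-t_k,&t_k<s_k,\\ \Delta,&t_k\ge s_k.\end{cases}\tag{1}$$

The neuron is *resetting* if, given $s_k$ and all earlier pairs $(s_i,t_i)$, the ISI $t_k$ has a law $F(dt\mid s_k)$ on $(0,\infty)$ that depends only on $s_k$. The noise, the firing mechanism and the action of the feedback impulse are not specified. We assume that the impulse has no effect before it arrives, and that long ISIs are possible:

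**(R0)** On $(0,s)$ we have $F(dt\mid s)=p(t)\,dt$, where $p$ does not depend on $s$, and $\int_0^\Delta p<1$.

### 2.2 Regularity conditions

These conditions are used only in Theorem 2. The number $r$ allows for a refractory period.

**(R1)** On $(0,\Delta)$, the law $F(\cdot\mid s)$ consists of a density $q(t\mid s)\le M$ and possibly an atom at $t=s$. Here $M$ is a constant and $q(t\mid s)=p(t)$ for $t<s$. There are $r\in[0,\Delta)$ and a function $\psi:\mathbb R\to[0,1]$, positive a.e. on $(0,\Delta)$ and zero elsewhere, such that $p=0$ on $(0,r)$ and

$$p(t)\ge\psi(t-r),\qquad q(t\mid s)\ge\psi(t-r)\,\psi(t-s),\qquad 0<t<\Delta .$$

**(R2)** We have $r<\Delta/2$, and $q(t\mid s)/p(t)$ is not a.e. equal to a function of $t-s$ on the region

$$0<s<\Delta/2-r,\qquad \max(r,s)<t<s+\Delta/2 .$$

Call the feedback *effective* if $F(\cdot\mid s)\ne F(\cdot\mid\Delta)$ for a set of $s\in(0,\Delta-r)$ of positive measure. Since $q(t\mid\Delta)=p(t)$, condition (R2) implies that the feedback is effective.

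### 2.3 Network

A network has finitely many neurons and directed lines, with self-connections allowed. Each line has a positive delay and a capacity in $\{1,2,\dots,\infty\}$. A spike enters every outgoing line that is not full, and an arriving impulse frees its place first. Each neuron also receives an external stream of impulses. The state at time $0$ has an arbitrary distribution, with finitely many impulses in transit. We assume the following.

**(N1)** The output of each neuron is a deterministic causal function of its initial state and the impulses it receives. It fires only at moments when it receives an impulse, and at most once at each moment.

**(N2)** Given the initial state, the joint law of the external streams on each $(0,b]$ has the same null sets as that of independent unit-rate Poisson processes.

No reset is assumed. Condition (N2) holds, for example, for independent renewal streams with a.e. positive interval densities.

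Call a line *driving* if its target can always be *primed* for it, in the following sense. For every history of the target up to a time $a$, and every $b>a$, there is a set of external inputs on $(a,b)$, of positive Poisson probability, with this property: if no line impulse reaches the target in $(a,b)$, then it stays silent in $(a,b)$, and it fires at $b$ whenever the impulses received at $b$ include an external one or one from this line.

Section 6.1 gives standard examples. Lines that are not driving may act in any way, for instance by inhibition.

## 3. Statement of the problem

**Definition.** The ISIs form a *Markov chain of order at most $n$* if, for every $m>n$, the variable $t_m$ is conditionally independent of $t_0,\dots,t_{m-n-1}$ given $t_{m-n},\dots,t_{m-1}$.

In Theorems 1 and 2 the neuron is in its stationary regime (Lemma 1), with ISIs indexed by $\mathbb Z$.

**Theorem 1.** *Let a resetting neuron satisfy (R0), with $p>0$ a.e. on $(0,\Delta)$. Its ISIs form a Markov chain of finite order if and only if $F(\cdot\mid s)=F(\cdot\mid\Delta)$ for a.e. $s\in(0,\Delta)$. In that case they are independent.*

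Write $\|\mu-\mu'\|=\sup_A|\mu(A)-\mu'(A)|$, and define

$$\varepsilon_n=\inf_Q\ \mathbb E\,\big\|\mathbb P(t_n\in\cdot\mid t_{n-1},t_{n-2},\dots)-Q(\cdot\mid t_0,\dots,t_{n-1})\big\|,$$

where $Q$ runs over all probability kernels. By stationarity, $\varepsilon_n$ is non-increasing. It vanishes for a Markov chain of order at most $n$.

For $z>0$ put $U_z(du)=\delta_0(du)+\sum_{k\ge1}z^kp^{*k}(u)\,du$. Let $K_z$ be the integral operator on $L^2(0,\Delta)$ with kernel

$$K_z(x,y)=z\,\mathbf 1_{\{x+y<\Delta\}}\int_{[0,x)}\sqrt{p(\Delta-y-u)\;q(\Delta-y-u\mid x-u)}\;U_z(du).\tag{2}$$

**Theorem 2.** *Let a resetting neuron satisfy (R0) and (R1). There is a unique $\rho>0$ for which $K_{1/\rho}$ has spectral radius $1$, and $\rho<1$. If the feedback is not effective, the ISIs are independent. If it is effective, there are $c,C>0$ such that*

$$c\,\frac{\rho^n}{\sqrt n}\le\varepsilon_n\le C\rho^n,\qquad n\ge1.$$

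*If (R2) holds as well, then*

$$c\,\frac{\rho^n}{\sqrt n}\le\varepsilon_n\le C\,\frac{\rho^n}{\sqrt n},\qquad n\ge1.$$

For networks we exclude a larger class of descriptions. Let $\mathcal M_{n,m}$ consist of the laws of $(t_0,\dots,t_m)$ for which $t_m$ is conditionally independent of $t_0,\dots,t_{m-n-1}$ given $t_{m-n},\dots,t_{m-1}$ and some auxiliary variable $Z$ with countably many values. It contains the laws given by Markov chains of order at most $n$, and by hidden Markov models with countably many states.

**Theorem 3.** *Let a network satisfy (N1) and (N2). Let a neuron $\mathsf A$ lie on a directed cycle of driving lines, or be reachable from such a cycle along driving lines. Suppose that $\mathsf A$ a.s. fires infinitely often, with ISIs $t_0,t_1,\dots$. For every $n\ge0$ there are $m>n$ and $\delta>0$ such that each $Q\in\mathcal M_{n,m}$ admits a Borel set $A$ with*

$$Q(A)=0,\qquad \mathbb P\big((t_0,\dots,t_m)\in A\big)\ge\delta .$$

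*In particular, the ISIs of $\mathsf A$ form neither a Markov chain of finite order nor a hidden Markov process with countably many states.*

A stationary regime satisfying (N2) is included by placing time $0$ at a spike of $\mathsf A$.

## 4. Proof outline

The Markov chain $(s_k,t_k)$ and the form of its stationary law come from [1, 5]. We need the following version.

**Lemma 1.** *Under (R0), the chain $s_k$ has a unique stationary law. It equals $f_\Delta\delta_\Delta+g(s)\,ds$, where $f_\Delta>0$ and*

$$g(s)=f_\Delta\sum_{k\ge1}p^{*k}(\Delta-s).\tag{3}$$

*In the stationary regime, $\mathbb P(t_n\in\cdot\mid t_{n-1},t_{n-2},\dots)=F(\cdot\mid s_n)$, and $s_n$ is a function of the preceding ISIs.*

**Proof.** From any state, the chain moves to $\Delta$ with probability at least $1-\int_0^\Delta p>0$. It therefore has a unique stationary law and is ergodic. Decomposing according to the last visit to $\Delta$ gives (3).

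The event $t_k\ge\Delta$ has positive probability, so a.s. it occurs for some $k<n$. Then $s_{k+1}=\Delta$, and (1) determines $s_n$ from the ISIs. The formula for the conditional law follows. ∎

Theorem 1 follows quickly from this lemma (Section 5.1). The proof of Theorem 2 has three steps.

- *Step 1.* Run (1) from two initial values with the same ISIs. Until the trajectories merge, an observer must choose between them. The operator $K_z$ records the geometric mean of their likelihoods (Section 5.2).
- *Step 2.* Normalize this weight to a probability. The trajectories exchange roles whenever one of them returns to $\Delta$, so their log-likelihood ratio has no drift (Section 5.3).
- *Step 3.* Compare $\varepsilon_n$ with the integral of the smaller likelihood (Sections 5.4 and 5.5).

Spectral descriptions of synchronization, and pairs of trajectories, have been used for finite-state sources by Travers and Crutchfield [8] and by Berlinkov [9]. Tilting by a geometric mean, and the accompanying factor $n^{-1/2}$, are classical for independent observations [10, 11]. Step 2 uses Doob's transform and the standard martingale obtained from a Poisson equation.

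Theorem 3 (Section 5.6) builds on the observation of [1] that a sum of ISIs can equal a delay exactly. We produce such an equality without computing any density.

Below, $c$ and $C$ are positive constants that depend only on the model and may change from line to line.

## 5. Main calculations

For a resetting neuron, write $T_k=t_0+\dots+t_{k-1}$.

### 5.1 Proof of Theorem 1

If $F(\cdot\mid s)=F(\cdot\mid\Delta)$ for a.e. $s$, the ISIs are independent by Lemma 1.

Conversely, suppose they form a Markov chain of order at most $n$, with $n\ge1$. Let $\Phi_s$ be the law of the next two ISIs from state $s$. By Lemma 1 and the Markov property, $\Phi_{s_n}$ is a.s. a function of $w=(t_0,\dots,t_{n-1})$.

On $\{T_n<s_0<\Delta\}$, the pair $(s_0,w)$ has the a.e. positive density $g(s_0)\prod_ip(t_i)$, and $s_n=s_0-T_n$. So for a.e. $w$ with $T_n<\Delta$, the map $s\mapsto\Phi_s$ is a.e. constant on $(0,\Delta-T_n)$. Since $T_n$ can be arbitrarily small, $\Phi_s$ is a.e. constant on $(0,\Delta)$. In particular, $F(\cdot\mid s)$ equals one law $F_*$ for a.e. $s$.

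Choose $s<s'<\Delta$ with $\Phi_s=\Phi_{s'}$. Condition on the first ISI lying in $(s,s')$, an event of probability $\int_s^{s'}p>0$. Under $\Phi_s$, the second ISI then has law $F(\cdot\mid\Delta)$. Under $\Phi_{s'}$, the new time to live has a density, so the second ISI has law $F_*$. Hence $F_*=F(\cdot\mid\Delta)$. ∎

### 5.2 Two trajectories of the line

Assume (R0) and (R1) until the end of Section 5.5. By (3), $g$ is bounded and vanishes on $(\Delta-r,\Delta)$. Lemma 1 therefore gives independent ISIs when the feedback is not effective.

A *word* is a sequence $w=(t_0,\dots,t_{k-1})\in(0,\Delta)^k$. Its *length* is $|w|=k$ and its *duration* is $T_k$. Integration over words includes summation over lengths. Let $s\cdot w$ be the result of applying (1) along $w$ from $s_0=s$, and put

$$L(w\mid s)=\prod_{i<k}q(t_i\mid s_i)\le M^k .$$

From state $s$, the law of the next $k$ ISIs dominates $L(w\mid s)\,dw$. We will often use that the words of length $k$ and duration less than $D$ have volume at most $D^k/k!$.

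For $x\in(0,\Delta)$ define

$$H(x,w)=\sqrt{L(w\mid x)L(w\mid\Delta)},\qquad \Lambda(x,w)=\log\frac{L(w\mid x)}{L(w\mid\Delta)},$$

where $\Lambda$ is needed only when $H>0$. The smaller of the two likelihoods is $He^{-|\Lambda|/2}$.

A *block from $x$* is a word with $T_{k-1}<x\le T_k<\Delta$. Its *end point* is $y=\Delta-T_k$. It takes the pair of states $(x,\Delta)$ to $(\Delta,y)$. Thus, for such a block $w'$ and any word $w''$,

$$H(x,w'w'')=H(x,w')H(y,w''),\qquad \Lambda(x,w'w'')=\Lambda(x,w')-\Lambda(y,w'').\tag{4}$$

Two trajectories that meet stay together. Hence a word with $x\cdot w\ne\Delta\cdot w$ splits uniquely into successive blocks and an incomplete block, possibly empty, of duration less than $\Delta$. Taking $y$ in place of the last ISI as an integration variable shows that

$$(K_z\chi)(x)=\int_{\text{blocks from }x}z^{|w|}H(x,w)\,\chi(y)\,dw .\tag{5}$$

A *link* is a block of length one. A link from $x$ to $y$ consists of the ISI $\Delta-y$. By (R1), both of its likelihoods are at least

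$$\omega(x,y)=\psi(\Delta-r-y)\,\psi(\Delta-x-y).$$

Let $B=(0,\Delta/2]$, and let $\nu$ be the probability density on $B$ proportional to $\psi(\Delta-r-y)$. Let $\omega_l$ be the $l$-fold composition of $\omega$, with all intermediate points in $B$.

**Lemma 2.** *(a) For $x,y\in B$, each of*

$$\omega_2(x,y),\qquad\omega_3(x,y),\qquad p(\Delta-y),\qquad\int_Bg(s)\,\omega(s,y)\,ds$$

*is at least $c\,\nu(y)$.*

*(b) If $\chi\ge0$ is not a.e. zero on $(0,\Delta-r)$, then $\int_B\int_0^\Delta\nu(v)\,\omega(v,y)\,\chi(y)\,dy\,dv>0$.*

**Proof.** The function

$$I(x,y)=\int_B\psi(\Delta-r-v)\,\psi(\Delta-x-v)\,\psi(\Delta-y-v)\,dv$$

is positive on $[0,\Delta/2]^2$. It is continuous, because translation is continuous in $L^1$. Hence $I\ge c$.

Now $\omega_2(x,y)=\psi(\Delta-r-y)I(x,y)$ and $\int_B\omega(x,v)\,dv\ge I(x,x)$. These give the first two bounds. The third is part of (R1). The fourth follows from $g(s)\ge f_\Delta\psi(\Delta-r-s)$ and $I(y,y)\ge c$.

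For (b), note that for a.e. $y<\Delta-r$ we have $\nu(v)\omega(v,y)>0$ for a.e. sufficiently small $v$. ∎

We use two standard facts. The spectral radius is norm-continuous on compact operators [13]. A compact positivity-preserving operator on $L^2$ with positive spectral radius has a non-negative eigenfunction with that eigenvalue [12].

**Lemma 3.** *There is a unique $z>0$ for which $K_z$ has spectral radius $1$, and $z>1$. For this $z$ there is a bounded $h\ge0$ with $K_zh=h$ everywhere and $h\ge c$ on $B$.*

**Proof.** The kernel (2) is bounded by $zMe^{zM\Delta}$ and is continuous in $z$ in the supremum norm. So $K_z$ is compact, and its spectral radius is continuous and tends to $0$ with $z$.

Since $K_z\ge z\omega$, Lemma 2(a) gives $K_z^2\mathbf 1_B\ge cz^2\mathbf 1_B$. The spectral radius is therefore at least $cz$. It is strictly increasing, because $K_{z'}\ge(z'/z)K_z$ for $z'>z$. This proves existence and uniqueness.

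No block from $x$ is a proper prefix of another. Hence the integrals of $L(w\mid x)$ and $L(w\mid\Delta)$ over these blocks are at most $1$ and $\int_0^\Delta p$, respectively. By (5) and the Cauchy–Schwarz inequality, $K_1\mathbf 1\le(\int_0^\Delta p)^{1/2}<1$. As $K_1$ maps $L^2$ boundedly into $L^\infty$, its spectral radius is below $1$. So $z>1$.

Take a non-negative eigenfunction $h$, and define it everywhere by $h=K_zh$. It is bounded. Since $K_z(x,y)=0$ for $y>\Delta-r$, it is not a.e. zero on $(0,\Delta-r)$. Lemma 2(b) gives $\int\nu h>0$. Lemma 2(a) then gives $h=K_z^2h\ge c\int\nu h$ on $B$. ∎

Fix this $z$ and put $\rho=1/z$.

### 5.3 Change of measure

The function $h$ need not be bounded below outside $B$, so we group blocks. A block from $x$ ends at $y\le\Delta-x$. In particular, a block that starts outside $B$ ends in $B$.

An *excursion* from $x\in B$ is a succession of blocks stopped at the first end point $y$ in $B$. It has one or two blocks, and its duration is less than $2\Delta$. By (5) and $K_zh=h$, the formula

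$$\Pi_x(dw)=z^{|w|}H(x,w)\,\frac{h(y)}{h(x)}\,dw$$

defines a probability on excursions from $x$.

We have $H\le M^{|w|}e^{-|\Lambda|/2}$, and so $H\Lambda^2\le3M^{|w|}$. The volume bound gives, uniformly in $x\in B$,

$$\Pi_x(|w|=k)\le C\,\frac{(2zM\Delta)^k}{k!},\qquad\int\Lambda(x,w)^2\,\Pi_x(dw)\le C.\tag{6}$$

Starting from $x_0=x\in B$, draw excursions $w_j$ successively from $\Pi_{x_{j-1}}$, where $x_j$ is the end point of $w_j$. Denote the resulting probability and expectation by $\mathbf P_x$ and $\mathbf E_x$.

Let $R_j$ be the length of $w_1\cdots w_j$. Let $e_j$ be $+1$ or $-1$ according as this word has an even or odd number of blocks. By (4),

$$\Lambda_j:=\Lambda(x,w_1\cdots w_j)=\sum_{i=1}^je_{i-1}\,\Lambda(x_{i-1},w_i).\tag{7}$$

Let $\mathcal E_k(x)$ be the set of words of length $k$ that are concatenations of excursions starting from $x$. Since $c\le h\le C$ on $B$, for every $\Psi\ge0$ we have

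$$\int_{\mathcal E_k(x)}H(x,w)\Psi(w)\,dw\ \asymp\ \rho^k\,\mathbf E_x\sum_{j\ge0}\mathbf 1_{\{R_j=k\}}\Psi(w_1\cdots w_j).\tag{8}$$

Here $\asymp$ means inequalities in both directions, with constants independent of $k$, $x$ and $\Psi$.

**Lemma 4.** *For all $x\in B$ and $m\ge1$, with $\mathbf P_x$-probability at least $1/2$ there is a $j$ such that $m\le R_j\le m+C$ and $|\Lambda_j|\le C\sqrt m$.*

**Proof.** On bounded functions on $B$, define $S\chi(x)=\mathbf E_x[e_1\chi(x_1)]$. Then $S^3\chi(x)=\mathbf E_x[e_3\chi(x_3)]$.

Three links with end points in $B$ form three excursions. So Lemma 2(a) gives $\mathbf P_x(e_3=-1,\ x_3\in dy)\ge\delta\,\nu(y)\,dy$ for some $\delta\in(0,1)$. Consequently

$$S^3\chi=S'\chi-\delta\Big(\int\nu\chi\Big)\mathbf 1,\qquad\|S'\|_\infty\le1-\delta .$$

Thus $\mathrm{Id}-S^3$ is a rank-one perturbation of the invertible operator $\mathrm{Id}-S'$. It is itself invertible, because

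$$1+\delta\int\nu\,(\mathrm{Id}-S')^{-1}\mathbf 1\ \ge\ 1+\delta-\delta\sum_{k\ge1}(1-\delta)^k=2\delta>0 .$$

Since $\mathrm{Id}-S^3=(\mathrm{Id}-S)(\mathrm{Id}+S+S^2)$, there is a bounded $\varphi$ with $(\varphi-S\varphi)(x)=\mathbf E_x\Lambda_1$.

By (7), $\Lambda_j+e_j\varphi(x_j)$ is a martingale. By (6), its increments have bounded second moments. The $L^2$ maximal inequality gives $\max_{j\le m}|\Lambda_j|\le C\sqrt m$ with probability at least $3/4$.

The first $j$ with $R_j\ge m$ is at most $m$. Each integer below $m$ is visited by $(R_j)$ at most once. So the probability that the overshoot exceeds $C$ is at most $\sum_{i>C}\sup_{y\in B}\Pi_y(|w|>i)$. By (6), this is below $1/4$ for a large integer $C$. ∎

Put $\beta_k=(k+1)^{-1/2}$ if (R2) holds, and $\beta_k=1$ otherwise.

**Lemma 5.** *Uniformly in $x\in B$ and $k\ge0$,*

$$\mathbf E_x\sum_j\mathbf 1_{\{R_j=k\}}e^{-|\Lambda_j|/2}\le C\beta_k .$$

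**Proof.** The left side is at most $1$, so assume (R2) and let $k$ be large. Write $\mathcal C_\delta(\xi)=\sup_b\mathbb P(b\le\xi\le b+\delta)$. The Kolmogorov–Rogozin inequality [14] states that, for independent $\xi_i$ and an absolute constant $C$,

$$\mathcal C_\delta\Big(\sum_i\xi_i\Big)\le C\Big(\sum_i\big(1-\mathcal C_\delta(\xi_i)\big)\Big)^{-1/2}.\tag{9}$$

Consider an excursion from $x$ to $y$ that is a single block of length two, and put $d=\Delta-x-y$. Its ISIs are $x-s$ and $s+d$ for some $s\in(0,x)$, and

$$\Lambda=\log\frac{q(s+d\mid s)}{p(s+d)} .$$

If $\psi(d)>0$, then (R1) shows that its weight $H$ is positive for a.e. $s$ with $0<s<x-r$ and $s+d>r$.

By (R2) and Fubini's theorem, there is a set of $d\in(0,\Delta/2)$ of positive measure for which the above ratio is not a.e. constant on $\{0<s<\Delta/2-r,\ s+d>r\}$. For each such $d$, it remains non-constant on $s<x-r$ when $x<\Delta/2$ is close enough to $\Delta/2$. For these $x$ we also have $y\in B$.

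Hence there are $\delta>0$ and a set $\Gamma\subset B^2$ of positive measure with the following property. For $(x,y)\in\Gamma$, these excursions have positive density in $y$, and the conditional law of $\Lambda$ given such an excursion has $\mathcal C_\delta\le1-\delta$.

Call step $j$ *good* if $w_j$ is a single block of length two and $(x_{j-1},x_j)\in\Gamma$. As $r<\Delta/2$, the density $\nu$ is positive a.e. on $B$. By the bound on $\omega_2$, each group of three successive steps ends with a good one with conditional probability at least $c$, whatever happened before.

By (6), $\sup_x\mathbf E_xe^{R_1}<\infty$. Markov's inequality gives $\mathbf P_x(R_{j_0}\ge k)\le e^{-k/2}$ for $j_0=\lfloor c_0k\rfloor$, with a small constant $c_0>0$. The number of good steps up to $j_0$ stochastically dominates a binomial variable with parameters $\lfloor j_0/3\rfloor$ and $c$. So, outside an event of probability at most $Ce^{-ck}$, the equality $R_j=k$ implies that at least $ck$ of the first $j$ steps are good.

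Now condition on the whole sequence $(x_i,R_i,e_i)$. This fixes the index $j$ with $R_j=k$, if there is one, and makes the summands in (7) independent. Outside the exceptional event, (9) gives $\mathcal C_\delta(\Lambda_j)\le C/\sqrt k$. Summing $e^{-|\Lambda_j|/2}$ over intervals of length $\delta$ completes the proof. ∎

### 5.4 The upper bound

For $x\in(0,\Delta)$ define

$$\mu_k(x)=\int_{|w|=k,\ x\cdot w\ne\Delta\cdot w}\min\{L(w\mid x),L(w\mid\Delta)\}\,dw .$$

We first show that

$$\sup_x\mu_k(x)\le C\rho^k\beta_k .\tag{10}$$

Since $\beta_{k-i}\le\sqrt{i+1}\,\beta_k$, a bound of this form is preserved by convolution with any sequence $C^i/i!$.

For $x\in B$, each word in the integral is a concatenation of excursions followed by a remainder of duration less than $2\Delta$. A remainder of length $i$ contributes a factor of at most $(2M\Delta)^i/i!$. The concatenation contributes at most $C\rho^{k-i}\beta_{k-i}$, by (8) and Lemma 5. This proves (10) on $B$.

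For $x\notin B$, either the word has duration less than $\Delta$, or it begins with a block that ends in $B$. One more convolution gives (10).

We now estimate $s_n$ from $w=(t_0,\dots,t_{n-1})$. Let $\mathcal V$ be the set of observations for which some $t_k\ge\Delta$, or $T_b-T_a=\Delta$ for some $0\le a<b\le n$. In the first case $s_{k+1}=\Delta$. In the second case $s_b=\Delta$ a.s., because given the past, $t_{b-1}$ has no atom in $(0,s_{b-1})$. So on $\mathcal V$ the observation determines $s_n$ a.s.

Let $J=\min\{j\ge1:s_j=\Delta\}$. Then $\mathbb P(J>n)\le(M\Delta)^n/n!$. On $\{J=j\}$ with $j\le n$, the state $s_n$ equals

$$\sigma_j(w)=\Delta\cdot(t_j,\dots,t_{n-1}).$$

The law of $w$ on $\{J=j,\ w\notin\mathcal V\}$ has a density $D_j$ satisfying

$$D_j(w)\le CM^j\,\mathbf 1_{\{T_j<2\Delta\}}\,L(t_j,\dots,t_{n-1}\mid\Delta).\tag{11}$$

To see this, consider the possible atoms. An equality $t_k=s_k$ with $k\ge j$ would put $w$ in $\mathcal V$. An equality $t_{j-1}=s_{j-1}$ means $T_j=s_0$. Outside $\mathcal V$ this requires $s_0\ne\Delta$, where $s_0$ has the bounded density $g$. All remaining factors are values of $q$. Finally, $T_{j-1}<\Delta$ and $t_{j-1}<\Delta$.

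Outside $\mathcal V$, choose the least $j$ that maximizes $D_j(w)$, and estimate $s_n$ by $\hat s=\sigma_j(w)$. The predictor $F(\cdot\mid\hat s)$ gives

$$\varepsilon_n\le\mathbb P(\hat s\ne s_n)\le\frac{(M\Delta)^n}{n!}+\sum_{1\le i<j\le n}\int_{\sigma_i\ne\sigma_j}\min(D_i,D_j)\,dw .$$

For $i<j$ put $x=\Delta\cdot(t_i,\dots,t_{j-1})$. If $\sigma_i\ne\sigma_j$, then $x<\Delta$. By (11), $D_i\le CM^jL(t_j,\dots,t_{n-1}\mid x)$. Integrating first over the last $n-j$ ISIs, we obtain

$$\varepsilon_n\le\frac{(M\Delta)^n}{n!}+C\sum_{j=1}^n j\,\frac{(2M\Delta)^j}{j!}\,\sup_x\mu_{n-j}(x)\le C\rho^n\beta_n .$$

This proves both upper bounds in Theorem 2.

### 5.5 The lower bound

Assume that the feedback is effective. We join two words with nearly equal log-likelihood ratios in such a way that the ratios cancel.

Put $m=\lceil n/2\rceil$. For a length $k$, a sign $e$ and $i\in\mathbb Z$, let $W_i$ be the integral of $\nu(x)H(x,w)$ over those $x\in B$ and $w\in\mathcal E_k(x)$ that have sign $e$ and satisfy $i\le\Lambda(x,w)<i+1$. By Lemma 4 and (8), we can choose $k\in[m,m+C]$ and $e$ so that

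$$\sum_{|i|\le C\sqrt m}W_i\ge c\rho^k .$$

The Cauchy–Schwarz inequality then gives

$$\sum_iW_i^2\ge c\,\frac{\rho^{2k}}{\sqrt m}.\tag{12}$$

Choose $l\in\{2,3\}$ with $e(-1)^l=-1$. Consider words of length $n'=2k+l+4$ made of the following parts, in this order:

1. one ISI $t_0=\Delta-x'$, with $x'\in B$;
2. a word $w'\in\mathcal E_k(x')$ of sign $e$;
3. $l$ links with end points in $B$, the last of which is $x''$;
4. a word $w''\in\mathcal E_k(x'')$ of sign $e$;
5. two links with end points in $B$, and one more link, with end point $y\in(0,\Delta)$.

Require that $\Lambda'=\Lambda(x',w')$ and $\Lambda''=\Lambda(x'',w'')$ lie in the same interval $[i,i+1)$.

Such a word can arise on two disjoint events. On the first, $s_0=\Delta$, so that $s_1=x'$. On the second, $s_0\in B$ and $s_0<t_0$, so that $s_1=\Delta$. In both cases, Lemma 2(a) shows that $x'$ has density at least $c\,\nu(x')$.

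By the choice of $l$, the two trajectories have exchanged roles when $w''$ begins. The likelihoods of parts 2 and 4 on the two events are therefore

$$L(w'\mid x')\,L(w''\mid\Delta)\qquad\text{and}\qquad L(w'\mid\Delta)\,L(w''\mid x'').$$

These equal $H(x',w')H(x'',w'')e^{\pm(\Lambda'-\Lambda'')/2}$. Hence, on each of the two events, the law of the word dominates the density

$$D=c\,\nu(x')\,H(x',w')\,H(x'',w'')\prod_{\text{links}}\omega .$$

The final state $s_{n'}$ is $y$ on one event and $\Delta$ on the other. Put $\chi(y)=\|F(\cdot\mid y)-F(\cdot\mid\Delta)\|$. A predictor sees only the word, so Lemma 1 and the triangle inequality give

$$\varepsilon_{n'}\ge\int D\,\chi(y)\,dw .$$

Use the end points of the links as integration variables. This change has Jacobian of absolute value $1$. By Lemma 2(a), part 3 contributes at least $c\,\nu(x'')$. Part 5 contributes at least $c\iint\nu(v)\omega(v,y)\chi(y)\,dy\,dv$, which is a positive constant by Lemma 2(b).

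What remains is $\sum_iW_i^2$. Since $n\le n'$ and $2k\le n+C$, inequality (12) yields

$$\varepsilon_n\ge\varepsilon_{n'}\ge c\sum_iW_i^2\ge c\,\frac{\rho^n}{\sqrt n}.$$

Theorem 2 is proved. ∎

### 5.6 Proof of Theorem 3

We begin with a property of conditionally independent variables.

**Lemma 6.** *Let $G\subset\mathbb R$ be countable. Let real variables $X$ and $W$ be conditionally independent given $(Y,Z)$, where $Y\in\mathbb R^n$ and $Z$ has countably many values. There is a Lebesgue-null Borel set $\mathcal N\subset\mathbb R^{n+1}$ such that the event $\{X+W\in G,\ (X,Y)\notin\mathcal N\}$ has probability zero.*

**Proof.** Let $\mathcal N$ consist of the pairs $(x,y)$ such that, for some $\zeta$, the point $x$ is an atom of the conditional law of $X$ given $Y=y$ and $Z=\zeta$. This set is Borel. It has a countable section at each $y$, so it is null.

Further conditioning on $W$ does not change the law of $X$. That law gives no mass to the non-atoms in the countable set $G-W$. ∎

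Let $G$ be the additive group generated by the delays. Let $d_0$ be the smallest delay, and $D_0$ the sum of all delays. Let $\mathcal F_a$ be the history of the network up to time $a$.

The line arrivals in $(a,a+d_0]$ are determined by $\mathcal F_a$. By induction, a bounded time interval contains only finitely many events. By (N2), when showing that an event in some $\mathcal F_b$ has zero or positive probability, we may take the inputs to be independent unit-rate Poisson processes, independent of the initial state. We do so.

The definition of a driving line has two consequences.

*(i) In an interval $(a,b)$ without line arrivals, the target of a driving line fires exactly once with positive conditional probability.* By the Mecke formula [15], the density of its first firing at time $t$ is the probability that it is silent on $(a,t)$ and would respond to an external impulse at $t$. This is positive by priming. With positive probability, no further input comes before $b$.

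*(ii) Call an interval* steered *if neurons fire in it only at line arrival times, and every impulse arriving by a driving line makes its target fire. Any bounded interval $(a,b]$ is steered with positive probability, given $\mathcal F_a$.* By successive conditioning, it suffices to treat $b-a\le d_0$, when the arrival times are known in advance. In each gap between arrivals, prime the targets of the driving impulses that arrive at the end of the gap, and give the other neurons no input. The inputs are independent, so each gap succeeds with positive conditional probability.

Now let $T_0<T_1<\cdots$ denote the firing times of $\mathsf A$.

**Lemma 7.** *There are deterministic $a>0$ and $i\le k$, and an event $E\in\mathcal F_a$ of positive probability, on which the following hold:*

- *$T_k\le a<T_{k+1}$;*
- *the first line arrival after $a$, anywhere in the network, occurs at a time $b<a+d_0$;*
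- *a driving line delivers an impulse to $\mathsf A$ at $b$, and $b-T_i\in G$.*

**Proof.** By (i), a neuron on the cycle fires with positive probability. So there are $a_0$ and $N$ such that, with positive probability, exactly $N$ impulses are in transit at time $a_0$ and one of them is on the cycle. By (ii), we may also require that $(a_0,a_0+(N+1)D_0]$ is steered.

In this interval, every arrival time lies in one of the at most $N$ cosets of $G$ that contain the arrival times of those $N$ impulses. An occupied driving line makes its target fire within its delay. Just after that firing, all outgoing lines of the target are occupied, whatever their capacities. So the cycle never empties.

Following a simple driving path to $\mathsf A$, we see that $\mathsf A$ fires on a driving arrival in each of the $N+1$ successive subintervals of length $D_0$. Two of these times lie in the same coset. Call them $T_i<b$.

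Choose a rational $a$ with $\max(T_i,b-d_0)<a<b$ and no line arrivals in $(a,b)$, and define $k$ by $T_k\le a<T_{k+1}$. There are countably many triples $(a,i,k)$, so for one of them the listed conditions have positive probability. These conditions are determined by $\mathcal F_a$. ∎

Fix $n$ and put $m=k+n+1$. On $E$, divide $(a,b)$ into $n+2$ equal parts. By (i), with positive conditional probability $\mathsf A$ fires exactly once in each of the first $n+1$ parts and is primed in the last. It then fires at $b$. Call this event $E'$. Define

$$X=t_i+\dots+t_k,\qquad Y=(t_{k+1},\dots,t_{k+n}),\qquad W=t_{k+1}+\dots+t_m .$$

On $E'$ we have $X+W=b-T_i\in G$.

Moreover, on $E'$ the times $T_{k+1},\dots,T_{k+n+1}$ are distinct points of the external stream of $\mathsf A$ after $a$. For a unit-rate Poisson process, the expected number of tuples of distinct points in a set equals the Lebesgue measure of that set. Given $\mathcal F_a$, the vector $(X,Y)$ is an invertible affine image of this tuple. So $E'\cap\{(X,Y)\in\mathcal N\}$ has probability zero for every null set $\mathcal N$.

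Return to the true input law, and put $\delta=\mathbb P(E')>0$. Under any $Q\in\mathcal M_{n,m}$, the variables $X$ and $W$ are conditionally independent given $(Y,Z)$. Take $\mathcal N$ from Lemma 6. The set

$$A=\{X+W\in G,\ (X,Y)\notin\mathcal N\}$$

satisfies $Q(A)=0$, while its true probability is at least $\delta$. ∎

## 6. Particular cases

### 6.1 Threshold neurons in a network

A *binding neuron* stores each impulse for a closed time interval of length $\tau$. It fires and clears its memory when it holds $N_0$ impulses. A *leaky integrate-and-fire* (LIF) neuron has a potential that decays exponentially to $0$ and rises by $\eta>0$ at each external impulse. It fires when, on receiving an impulse, its potential is at least the threshold $\vartheta$.

In a network we allow the LIF neuron any reset rule. We also allow any threshold that is determined by its past firing times and evolves continuously between spikes. Simultaneous impulses are processed largest first.

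Every line into such a neuron whose impulse is at least as large as an external one is driving. For the binding neuron, set $\eta=1$ and $\vartheta=N_0$. Let $V$ be the excitation that the neuron would have at $b$ without further input. If $V+\eta\ge\vartheta(b)$, it is already primed.

Otherwise, an external impulse at any time close enough to $b$ causes no firing and raises $V$ by at least $\eta/2$. A bounded number of such steps primes the neuron. Each step has an interval of admissible times, so the resulting inputs have positive Poisson probability.

Theorem 3 therefore applies to these neurons, including those with partial reset or an adaptive threshold.

### 6.2 Single neurons with Poisson input

Theorem 1 contains the results of [5, 6]. In [5], the law $F(\cdot\mid s)$ has an atom at $s$. In [6], its density jumps at $s$. For $s<\Delta$, the corresponding law $F(\cdot\mid\Delta)$ has no such feature at $s$. Theorem 1 needs neither feature, so it also applies to stochastic firing and to feedback that acts smoothly.

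For Theorem 2, take a binding neuron with $N_0\ge2$, or a LIF neuron with constant threshold $\vartheta>\eta$ and reset to $0$. Let the input be Poisson with rate $\lambda$. Allow a refractory time $r\in[0,\Delta)$, during which all impulses are ignored. The feedback impulse is either *excitatory*, acting like an input impulse, or *inhibitory*, returning the neuron to rest.

Condition (R0) holds, since $\int_0^\Delta p\le1-e^{-\lambda\Delta}$. Except at $t=s$, firing needs an input impulse, so $q\le\lambda$.

Let $p_0$ be the density of the first firing time from rest, without refractoriness or feedback. Let $p_1$ be the same density for a resting neuron that has just received the feedback impulse. Both are positive, by Section 6.1 and the argument in (i) of Section 5.6.

We have $p(t)=p_0(t-r)$. If the feedback impulse arrives during the refractory time, then $q=p$. Otherwise, considering the event that no input precedes it gives $q(t\mid s)\ge e^{-\lambda\Delta}p_1(t-s)$ for $t>s$. So (R1) holds with $\psi=\min(1,p_0,e^{-\lambda\Delta}p_1)$ on $(0,\Delta)$.

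Excitatory feedback is effective for every $r<\Delta$, since $F(\cdot\mid s)$ has an atom at $\Delta$ exactly when $s=\Delta$.

To check (R2), let $N=N_0$ for the binding neuron. For the LIF neuron, let $N$ be the least integer with $N\eta>\vartheta$. Over a short enough time, the neuron fires exactly at its $N$-th impulse. So, for $r<s<t$ with $t-r$ small,

$$\frac{q(t\mid s)}{p(t)}=\begin{cases}\dfrac{N-1}{\lambda(t-r)}&\text{(excitatory)},\\[3mm]\Big(\dfrac{t-s}{t-r}\Big)^{N-1}\displaystyle\sum_{j<N}\frac{\lambda^j(s-r)^j}{j!}&\text{(inhibitory)}.\end{cases}$$

Fix a small $d=t-s$. The first expression is strictly decreasing in $s$. The second has derivative $\lambda-(N-1)/d\ne0$ at $s=r$. Hence (R2) holds whenever $r<\Delta/2-r$.

**Corollary.** *For these binding and LIF neurons, with either kind of feedback, any $\lambda,\Delta>0$ and $0\le r<\Delta/4$, we have $\varepsilon_n\asymp\rho^n/\sqrt n$.*

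### 6.3 The binding neuron with threshold 2

The model of [1] has excitatory feedback, $N_0=2$, $r=0$ and $\Delta<\tau$. Take $\Delta$ as the unit of time and put $\gamma=\lambda\Delta$. Then $p(t)=\gamma^2te^{-\gamma t}$, and $q(t\mid s)=\gamma e^{-\gamma t}$ for $s<t<1$. Summing the series for $U_z$ gives, for $x+y<1$,

$$K_z(x,y)=z\gamma^{3/2}e^{-\gamma(1-y)}\Big[\sqrt{1-y}+\gamma\sqrt z\int_0^x\sqrt{1-y-u}\,\sinh(\gamma\sqrt z\,u)\,du\Big].$$

The bracket lies between $\sqrt{1-y}$ and $\sqrt{1-y}\,\cosh(\gamma\sqrt z)$. Let $\kappa>0$ be the spectral radius of the kernel $\mathbf 1_{\{x+y<1\}}\sqrt{1-y}$. Comparing kernels at $z=1/\rho$ yields

$$e^{-\gamma}\le\frac{\rho}{\kappa\gamma^{3/2}}\le\cosh\frac{\gamma}{\sqrt\rho}.$$

The left inequality shows that $\gamma/\sqrt\rho\to0$ as $\gamma\to0$. Therefore

$$\rho\sim\kappa\,(\lambda\Delta)^{3/2}\qquad\text{as }\lambda\Delta\to0 .$$

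### 6.4 Two examples with refractoriness

*Condition (R2) cannot simply be dropped.* Take an excitatory model from Section 6.2 with $\Delta/2<r<\Delta$. Every time to live that occurs, other than $\Delta$, is at most $\Delta-r<r$. For these values $q=p$. So $\Lambda=0$ throughout Section 5.5, and (12) holds without the factor $m^{-1/2}$. Thus $\varepsilon_n\asymp\rho^n$, and both general bounds in Theorem 2 are attained.

*Not every model is non-Markovian.* Let $0<r<\Delta$, let $p=0$ on $(0,r)$, and let $0<\int_0^\Delta p<1$. Suppose that the feedback impulse, whenever it arrives, blocks firing for a time $\Delta$. Then $s_{k+1}=\Delta$ exactly when $t_k\ge\Delta$.

This happens at least once in any $\lceil\Delta/r\rceil$ successive ISIs. Those ISIs therefore determine the state of the line, and the output is a Markov chain of finite order. The ISIs are not independent, since one ISI shorter than $\Delta$ is possible but $\lceil\Delta/r\rceil$ in a row are not. So the expectation in [1] that all neuronal models behave alike needs a hypothesis such as the positivity conditions above.

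## 7. Conclusions and discussion

For a resetting neuron satisfying (R0) and (R1), effective feedback produces a memory whose exact exponential rate is $\rho$. Under (R2), the best Markov predictor reaches a small error $\varepsilon$ at order

$$n=\frac{\log(1/\varepsilon)-\tfrac12\log\log(1/\varepsilon)}{\log(1/\rho)}+O(1).$$

The proofs in [1, 5, 6] use runs of ISIs that fit inside one delay. In the model of [1], such a run of length $n$ needs at least $2n-1$ input impulses. Its probability is at most $(\lambda\Delta)^{2n-1}/(2n-1)!$, which is negligible compared with $\varepsilon_n$. Most of the prediction error has a different source: two hypotheses about the line can stay distinct, and about equally likely, over many delays.

In networks, a driving cycle rules out finite-order Markov descriptions, and countable-state hidden Markov descriptions, for every neuron it drives. That result needs neurons that can be primed arbitrarily quickly, and it gives no decay rate. Purely inhibitory loops of several neurons, and such loops with an absolute refractory period, are not covered.
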